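\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\KK}{\mathcal K}
\newcommand{\MM}{\mathcal M}
\newcommand{\FF}{\mathcal F}
\newcommand{\To}{\rightrightarrows}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}

\begin{document}

\title{\sffamily Closed graphs, property (Q) and uniqueness for maximally monotone operators with relatively nonmeagre domain}
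\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Let $C$ be a closed convex set in a real Banach space. We study the maximally monotone operators whose domain is a nonmeagre subset of $C$. We determine exactly the sets $C$ for which all these operators have Cesari's property (Q), and likewise those for which they all have a norm $\times$ weak$^*$ closed graph, or a norm $\times$ bounded weak$^*$ closed graph. Each answer is a local homothety condition, strictly weaker than nonempty relative interior. By contrast, for separable $C$, the operators are all determined by their values on dense subsets of $C$ if and only if $C$ has nonempty relative interior. We also answer a question of Borwein and Yao: a norm $\times$ weak$^*$ closed graph does not imply property (Q), even for a normal cone operator in Hilbert space. Moreover, every separable infinite-dimensional Banach space $X$ carries a subdifferential with such a graph whose Cesari hull is all of $X\times X^*$.
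\end{abstract}

\section{Introduction}

In what follows $X$ is a real Banach space with dual $X^*$, pairing $\scal{\cdot}{\cdot}$ and closed unit ball $B_X$. The letter $C$ denotes a nonempty closed convex subset of $X$, and
\[
B_\delta(x):=x+\delta B_X,\qquad C_\delta(x):=C\cap B_\delta(x).
\]
We write $\ri C$ for the interior of $C$ in its closed affine hull, $\iota_C$ for its indicator function and $N_C:=\partial\iota_C$ for its normal cone operator. The proper lower semicontinuous convex functions on $X$ form the class $\Gamma_0(X)$.

An operator $A\colon X\To X^*$, with graph $\gra A$ and domain $\dom A$, is \emph{monotone} if $\scal{x-y}{x^*-y^*}\ge0$ for all $(x,x^*),(y,y^*)\in\gra A$. It is \emph{maximally monotone} if, in addition, no larger graph is monotone. To any operator $A$ we attach three hulls. The \emph{Cesari hull} is
\[
A^{[0]}x:=\widehat Ax:=\bigcap_{\eps>0}\overline{\conv A(B_\eps(x))}^{\,\rm w*}.
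\]
The operator has \emph{property (Q)} if $\widehat A=A$; this is equivalent to the formulation by nets in \cite{BY,Hou}. The graph of $A^{[1]}$ is the norm $\times$ weak$^*$ closure of $\gra A$. The graph of $A^{[2]}$ is its norm $\times$ bw$^*$ closure, where the bounded weak$^*$ topology bw$^*$ is the topology of uniform convergence on compact subsets of $X$. Thus
\[
Ax\subseteq A^{[2]}x\subseteq A^{[1]}x\subseteq A^{[0]}x .
\]

Borwein, Fitzpatrick and Girgensohn \cite{BFG} found a subdifferential with $A^{[2]}\ne A$ in every infinite-dimensional space. Voisei \cite{Voisei} proved that a maximally monotone operator has property (Q) when its domain has nonempty relative interior. For $\inte\dom A\neq\varnothing$, Borwein and Yao \cite{BY} gave another proof and reconstructed $A$ from its values on any dense subset of $\inte\dom A$; see also \cite{BY2}. They asked \cite[Section~5]{BY} whether a maximally monotone operator can satisfy $A^{[1]}=A\ne\widehat A$.

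We answer this question and find the sets on which these conclusions persist. Let
\[
\MM(C):=\{A\ \text{maximally monotone}\mid \dom A\subseteq C,\ \dom A\ \text{is nonmeagre in}\ C\}.
\]
This class contains every maximally monotone operator with domain $C$. For $C=X$ it is precisely the class studied in \cite{BY}, by Lemma~\ref{baire} below. Let $\KK_0$ be the family of singletons of $X$, $\KK_1$ the family of nonempty finite-dimensional compact sets, and $\KK_2$ the family of all nonempty compact sets. We call $C$ \emph{$\KK_i$-self-absorbing} if for every $x\in C$ and $\eps>0$ there are $\delta>0$ and $K\in\KK_i$ with
\begin{equation}\label{SA}
C_\delta(x)\subseteq\eps\,C_1(x)+K .
\end{equation}
Our main result (Theorem~\ref{main}) states that, in every Banach space and for $i=0,1,2$,
\[
A^{[i]}=A\ \text{ for all }A\in\MM(C)\quad\Longleftrightarrow\quad C\ \text{is $\KK_i$-self-absorbing}.
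\]
For example, all members of $\MM(C)$ have property (Q) when $C$ is the positive cone of $\ell^p$, $1\le p<\infty$, which has empty relative interior. For the positive cone of $L^p[0,1]$, all three properties fail.

Condition \eqref{SA} recalls the compactly epi-Lipschitzian property of Borwein and Strojwas \cite{BS}. For closed convex sets, however, that property implies $\ri C\ne\varnothing$ \cite{BLM}. A finite-dimensional model for characterizations of this kind is the theorem of Gale, Klee and Rockafellar on automatic continuity of convex functions \cite{GKR}. Testing a function along single directions or finite-dimensional subspaces, as we do in Section~\ref{s:hull}, goes back to Rockafellar \cite{Rock79} and Ioffe \cite{Ioffe}. The limit functions used there are a variant of $\Gamma$-limits \cite{DM}.

Section~\ref{s:pre} gathers the tools we need. In Section~\ref{s:hull} we show that each hull of a subdifferential is a union of subdifferentials. Section~\ref{s:main} contains the main result. There we also prove that, for separable $C$, uniqueness from dense subsets holds throughout $\MM(C)$ exactly when $\ri C\neq\varnothing$. Section~\ref{s:gap} answers the question of Borwein and Yao, and Section~\ref{s:ex} gives further examples.

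\section{Preliminary results}\label{s:pre}

We use Ekeland's principle, the Bishop--Phelps theorem and the calculus of continuous convex functions as found in \cite{Phelps,Zal}.

\begin{fact}[Rockafellar]\label{f:rock}
\emph{(See \cite[Theorems A and B]{Rock70}.)} Let $f,g\in\Gamma_0(X)$. Then $\partial f$ is maximally monotone. If $\gra\partial g\subseteq\gra\partial f$, then $g=f+c$ for some $c\in\RR$.
\end{fact}

\begin{fact}[Zagrodny]\label{f:mvt}
\emph{(See \cite{Zag} or \cite[Section~3.2]{Zal}.)} Let $f\in\Gamma_0(X)$, $a\in\dom f$, $h\in X$, and let $r<f(a+h)-f(a)$ be real. Then there are pairs $(b,b^*)\in\gra\partial f$ with $\scal{h}{b^*}>r$ and $b$ arbitrarily close to the segment $[a,a+h]$.
\end{fact}

\begin{fact}[Rockafellar; Borwein--Yao]\label{f:BY}
\emph{(See \cite[Theorem~1]{Rock69} and \cite[Section~4]{BY}.)} Let $A$ be maximally monotone with $\inte\dom A\ne\varnothing$. Then $\overline{\dom A}$ is convex, and its interior is $\inte\dom A$. If $S$ is a dense subset of $\inte\dom A$ and $A|_S$ has graph $\gra A\cap(S\times X^*)$, then
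\[
Ax=N_{\overline{\dom A}}(x)+\overline{\conv\,(A|_S)^{[1]}x}^{\,\rm w*},\quad\forall x\in X.
\]
\end{fact}

The next lemma lets us treat the three hulls together. From now on $i\in\{0,1,2\}$.

\begin{lemma}[Test sets]\label{test}
Let $A\colon X\To X^*$. Then $x^*\in A^{[i]}x$ if and only if for every $K\in\KK_i$ and $\eps>0$ there is $(a,a^*)\in\gra A$ with $a\in B_\eps(x)$ and
\[
\scal{h}{a^*}\ge\scal{h}{x^*}-\eps,\quad\forall h\in K.
\]
\end{lemma}

\begin{proof}
For $i=0$ this is the separation theorem in $(X^*,{\rm w}^*)$. For $i=1,2$ we may replace $K$ by $K\cup(-K)$. The condition then describes closure with respect to uniform convergence on the members of $\KK_i$.
\end{proof}

\begin{lemma}\label{baire}
If $A\in\MM(C)$, then there are $u_0\in C$ and $r,M>0$ such that $Au\cap MB_{X^*}\ne\varnothing$ for all $u\in C_r(u_0)$.
\end{lemma}

\begin{proof}
The monotonicity inequality passes to norm $\times$ weak$^*$ limits of bounded nets. By maximality and weak$^*$ compactness, the sets $\{u\mid Au\cap mB_{X^*}\ne\varnothing\}$, $m=1,2,\dots$, are therefore closed. Their union is nonmeagre in $C$, so one of them has an interior point relative to $C$.
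\end{proof}

\section{Hulls of subdifferentials}\label{s:hull}

Throughout this section $f\in\Gamma_0(X)$. We first describe the hulls of $\partial f$ through function values.

\begin{lemma}[Primal description]\label{primal}
We have $x^*\in(\partial f)^{[i]}x$ if and only if for every $K\in\KK_i$ and $\eps>0$ there is $a\in\dom f\cap B_\eps(x)$ with
\begin{equation}\label{P}
f(a+h)-f(a)\ge\scal{h}{x^*}-\eps,\quad\forall h\in K.
\end{equation}
\end{lemma}

\begin{proof}
Necessity follows from Lemma~\ref{test} and the subgradient inequality. For sufficiency, subtract $x^*$ from $f$, so that $x^*=0$. Fix $K\in\KK_i$ and $0<\eps<1$. If $i\ge1$, we may assume that $K$ is convex, symmetric and contained in $B_X$. By hypothesis there is $a\in\dom f\cap B_{\eps^2}(x)$ such that $f\ge f(a)-\eps^2$ on $a+\eps K$.

\emph{Case 1}: $i=0$ and $K=\{h\}$. Fact~\ref{f:mvt} gives $(b,b^*)\in\gra\partial f$ with $\|b-x\|\le\eps(2+\|h\|)$ and $\scal{h}{b^*}>-2\eps$.

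\emph{Case 2}: $i\ge1$. By compactness and lower semicontinuity there is $\eta\in\left]0,\eps\right]$ such that $f>f(a)-2\eps^2$ on $a+W$, where $W:=\eps K+\eta B_X$. The set $W$ is the closed unit ball of an equivalent norm $|\cdot|$. Ekeland's principle gives $b$ with $|b-a|\le\frac12$ that minimizes $f+4\eps^2|\cdot-b|$ on $a+W$, and hence on $X$. So some $b^*\in\partial f(b)$ satisfies $\sup\scal{W}{b^*}\le4\eps^2$. Thus $\|b-x\|\le2\eps$, and $|\scal{h}{b^*}|\le4\eps$ for $h\in K$.

Since $\eps$ is arbitrary, Lemma~\ref{test} applies in both cases.
\end{proof}

Let $x\in\overline{\dom f}$. The \emph{$0$-filter at $x$} is the filter on $\dom f$ generated by the sets $\dom f\cap B_\delta(x)$. For $i=1,2$, an \emph{$i$-filter at $x$} is any ultrafilter containing it. We use two immediate properties.
\begin{itemize}
\item[(F1)] Every map from $\dom f$ into a set $K\in\KK_i$ converges, along any $i$-filter, to a point of $K$.
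\item[(F2)] Let nonempty sets $E(K,\delta)\subseteq\dom f\cap B_\delta(x)$ be given for $K\in\KK_i$ and $\delta>0$. Suppose that they shrink as $K$ grows and as $\delta$ decreases. Then there is an $i$-filter at $x$ each of whose members meets every $E(K,\delta)$.
\end{itemize}
For (F2) with $i\ge1$, note that the sets $E(K,\delta)$ form a filter base.

Given an $i$-filter $\FF$ at $x$, put
\begin{equation}\label{limit}
g_0(x+h):=\inf\Big\{\limsup_{\FF}\big[f(a+h_a)-f(a)\big]\Big\}.
\end{equation}
The infimum runs over all families $(h_a)_{a\in\dom f}$ that lie in some member of $\KK_i$ and converge to $h$ along $\FF$. Convex combinations of such families again lie in a member of $\KK_i$, so $g_0$ has a convex epigraph. We call the lower semicontinuous hull $g$ of $g_0$ an \emph{$i$-limit of $f$ at $x$}. It is convex and satisfies $g(x)\le0$, but it may take the value $-\infty$.

\begin{theorem}[Decomposition of the hulls]\label{decomp}
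The graph of $(\partial f)^{[i]}$ is the union of the graphs of $\partial g$, where $g$ ranges over the proper $i$-limits of $f$ at points of $\overline{\dom f}$.
\end{theorem}

\begin{proof}
Let $x^*\in(\partial f)^{[i]}x$. Let $E(K,\eps)$ be the set of $a\in\dom f\cap B_\eps(x)$ satisfying \eqref{P}, and choose $\FF$ by (F2). The resulting limit satisfies $g\ge\scal{\cdot-x}{x^*}$ and $g(x)\le0$. Hence $g$ is proper and $x^*\in\partial g(x)$.

Conversely, let $g$ be a proper $i$-limit at $x$, defined by $\FF$, and let $y^*\in\partial g(y)$. Fix $K\in\KK_i$ and $\eps>0$. By the definition of $g$ there is a family $h_a\to h$ as in \eqref{limit} with $\|x+h-y\|<\eps$ and
\[
\limsup_\FF\big[f(a+h_a)-f(a)\big]<g(y)+\scal{x+h-y}{y^*}+\tfrac\eps2 .
\]
For all $a$ in some member of $\FF$, the point $b_a:=a+h_a$ lies in $\dom f\cap B_\eps(y)$. Suppose that for each such $a$ there is $k_a\in K$ with
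\[
f(b_a+k_a)-f(b_a)<\scal{k_a}{y^*}-\eps .
\]
Choose $k_a\in K$ arbitrarily for the other $a$. By (F1), $k_a\to k$ along $\FF$ for some $k$. Using $(h_a+k_a)$ in \eqref{limit}, we get
\[
g(x+h+k)\le g(y)+\scal{x+h+k-y}{y^*}-\tfrac\eps2,
\]
contrary to $y^*\in\partial g(y)$. So some $b_a$ satisfies \eqref{P} for $y^*$, and Lemma~\ref{primal} gives $y^*\in(\partial f)^{[i]}y$.
\end{proof}

\begin{corollary}[Translation criterion]\label{crit}
Suppose that $\dom f=C$ and that $f|_C$ is locally bounded above. Then $(\partial f)^{[i]}=\partial f$ if and only if for all $x,y\in C$ and $\eps>0$ there are $\delta>0$ and $K\in\KK_i$ with $K\subseteq B_\eps(y-x)$ and
\begin{equation}\label{T}
\inf_{h\in K}f(a+h)-f(a)<f(y)-f(x)+\eps,\quad\forall a\in C_\delta(x).
\end{equation}
\end{corollary}

\begin{proof}
Assume the condition, and let $x^*\in(\partial f)^{[i]}x$. Then $x\in C$. Combining \eqref{P} with \eqref{T} and letting $\eps\to0$ gives $\scal{y-x}{x^*}\le f(y)-f(x)$ for all $y\in C$.

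Now assume that $(\partial f)^{[i]}=\partial f$ but that the condition fails for some $x,y,\eps$. Put $\rho:=f(y)-f(x)+\eps$. The sets
\[
E(K,\delta):=\{a\in C_\delta(x)\mid f(a+h)-f(a)\ge\rho\ \text{ for all }h\in K\cap B_\eps(y-x)\}
\]
are nonempty. Choose $\FF$ by (F2). Then $g_0\ge\rho$ on $\inte B_\eps(y)$, so $g(y)\ge\rho$.

If $f\le M$ near $x$ in $C$, then $g\ge f-M$ by the lower semicontinuity of $f$. Hence $g$ is proper. Theorem~\ref{decomp} and Fact~\ref{f:rock} yield $g=f+c$, and $g(x)\le0$ forces $c\le-f(x)$. Therefore $g(y)\le f(y)-f(x)<\rho$, a contradiction.
\end{proof}

\section{Structure of the admissible domains}\label{s:main}

\begin{theorem}[Characterization of domains]\label{main}
Let $C$ be a nonempty closed convex subset of a Banach space, and let $i\in\{0,1,2\}$. The following are equivalent.
\begin{enumerate}
\item $C$ is $\KK_i$-self-absorbing.
\item $A^{[i]}=A$ for every $A\in\MM(C)$.
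\item $(\partial f)^{[i]}=\partial f$ for every $f\in\Gamma_0(X)$ with $\dom f=C$ and $\partial f\in\MM(C)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): Let $x^*\in A^{[i]}x$, so that $x\in C$, and fix $(z,z^*)\in\gra A$. Take $u_0,r,M$ from Lemma~\ref{baire}. Fix $t\in\left]0,1\right[$ so small that
\[
U:=(1-t)u_0+tC_1(x)\subseteq C_r(u_0).
\]
Let $0<\eps<1$. Applying \eqref{SA} with $\eps t$ and translating the compact set, we find $\delta\in\left]0,\eps\right]$ and $K\in\KK_i$ with $C_\delta(x)\subseteq\eps U+K$. Lemma~\ref{test} supplies $(a,a^*)\in\gra A$ with $a\in C_\delta(x)$ and
\[
\scal{h}{x^*}-\eps\le\scal{h}{a^*},\quad\forall h\in(1-\eps)z-K.
\]
Write $a=\eps u+k$ with $u\in U$ and $k\in K$, and choose $u^*\in Au\cap MB_{X^*}$. We test with
\[
h:=(1-\eps)z-k=(1-\eps)(z-a)+\eps(u-a).
\]
Monotonicity gives
\[
\scal{h}{x^*}-\eps\le(1-\eps)\scal{z-a}{z^*}+\eps\scal{u-a}{u^*}.
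\]
As $\eps\to0$, the points $u$ and $u^*$ stay bounded, $a\to x$ and $h\to z-x$. Hence $\scal{z-x}{z^*-x^*}\ge0$. By maximality, $x^*\in Ax$.

(ii)$\Rightarrow$(iii): Clear.

(iii)$\Rightarrow$(i): We may assume that $C$ is not a singleton. Fix $x\in C$ and $\eps>0$. Put $S:=C_1(x)$, and pick $y\in C_{1/2}(x)$ with $y\ne x$. The function
\[
q(c):=\inf\{t>0\mid c-y\in t(S-y)\}
\]
belongs to $\Gamma_0(X)$. We have $q(y)=0$ and $q\le1$ on $S$. Since $C_{1/2}(y)\subseteq S$, we also have $q\le\max\{1,2\|\cdot-y\|\}$ on $C$. Choose a continuous affine function $\ell$ with $\ell(y)=0$ and $\ell(x)=2$, and set
\[
f:=\max\{q,\ell\}+\iota_C .
\]
Then $\dom f=C$, $f|_C$ is locally bounded, and $f(y)=0$. Near $x$ we have $f=\ell+\iota_C$. So $\dom\partial f$ contains a neighbourhood of $x$ in $C$, and $\partial f\in\MM(C)$.

By (iii), Corollary~\ref{crit} applies with $\eps/2$ in place of $\eps$. Shrink the resulting $\delta$ so that $f<f(x)+\eps/2$ on $C_\delta(x)$. For each $a\in C_\delta(x)$ there is then $h\in K$ with $q(a+h)\le f(a+h)<\eps$. This implies $a+h-y\in\eps(S-y)$. Consequently
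\[
C_\delta(x)\subseteq\eps S+\big((1-\eps)y-K\big),
\]
which is \eqref{SA}.
\end{proof}

The condition is easy to decide for several classes of sets.

\begin{corollary}\label{classes}
\begin{enumerate}
\item If $\ri C\ne\varnothing$, then $C$ is $\KK_0$-self-absorbing.
\item A closed convex cone $C$ is $\KK_i$-self-absorbing if and only if $N_C^{[i]}=N_C$.
\item If $C=-C$ is $\KK_1$-self-absorbing, then $\ri C\ne\varnothing$.
\item A compact convex set $C$ is $\KK_2$-self-absorbing. It is $\KK_1$-self-absorbing only if it is finite-dimensional.
\end{enumerate}
\end{corollary}

\begin{proof}
(i): The set $C_1(x)$ contains a relative ball of the closed affine hull, say with centre $u$ and radius $r$. Then $C_{\eps r}(x)\subseteq x+\eps(C_1(x)-u)$.

(ii): Necessity follows from Theorem~\ref{main}. For sufficiency, apply Corollary~\ref{crit} to $\iota_C$ with $y=0$ and tolerance $\eps/2$, taking $\delta\le\eps/2$. This gives $C_\delta(x)\subseteq\eps C_1(0)-K$. It remains to note that $C_1(0)\subseteq C_1(x)-x$.

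(iii): Let $S:=C_1(0)$. Its linear span $Z\supseteq C$ is a Banach space under the gauge $|\cdot|$ of $S$. It suffices to show that $|\cdot|$ and $\|\cdot\|$ are equivalent on $Z$. Otherwise there are $a_n$ with $|a_n|=1$ and $\|a_n\|\to0$. For each $\eps>0$, \eqref{SA} places all but finitely many $a_n$ in $\eps S+(K\cap Z)$, where $K\cap Z$ is bounded and finite-dimensional. So $(a_n)$ has a subsequence converging in $Z$. Its limit $a$ satisfies $|a|=1$ and $\|a\|=0$, which is absurd.

(iv): For the first claim take $K=C-\eps x$. For the second, use \eqref{SA} with $\eps=\frac12$ and pass to a finite subcover. We get $C\subseteq\frac12C+F$ for a finite-dimensional subspace $F$. Hence $C\subseteq2^{-n}C+F$ for all $n$, and $C\subseteq F$.
\end{proof}

\begin{remark}
Taking for $C$ the closed affine hull of $\dom A$ recovers Voisei's theorem. The nonmeagreness hypothesis cannot be dropped for any infinite-dimensional $C$. Such a set contains an infinite-dimensional compact convex set. By Corollary~\ref{classes}(iv) and Theorem~\ref{main}, it therefore contains the domain of a subdifferential with $A^{[1]}\ne A$.
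\end{remark}

Reconstruction from dense subsets is more restrictive than property (Q).

\begin{theorem}[Uniqueness from dense subsets]\label{unique}
Let $C$ be separable. The following are equivalent.
\begin{enumerate}
\item $\ri C\ne\varnothing$.
\item Any two members of $\MM(C)$ that agree on a dense subset of $C$ are equal.
\end{enumerate}
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): Translate so that $0\in C$, and let $Y$ be the closed span of $C$. For $A\in\MM(C)$, maximality gives $Ax+Y^\perp=Ax$. Restricting the values to $Y$ therefore yields a maximally monotone operator on $Y$ that determines $A$. So we may assume $Y=X$. By Lemma~\ref{baire}, the domains of the two operators then have interior points. By Fact~\ref{f:BY}, each domain lies in the closure of its interior. Agreement on a dense subset of $C$ thus forces the domains to have the same closure and the same interior. The formula in Fact~\ref{f:BY} finishes the argument.

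(ii)$\Rightarrow$(i): Suppose that $\ri C=\varnothing$. Let $y\in C$ be a convergent convex combination, with positive weights, of a dense sequence in $C$. A functional that attains its maximum over $C$ at $y$ is constant on $C$. Define Lipschitz convex functions
\[
q_n(c):=\sup\{\scal{c-y}{c^*}\mid\|c^*\|\le n,\ \sup\scal{C-y}{c^*}\le1\},
\]
and put
\[
f:=\iota_C+\sup_{n\ge1}\big(1+\tfrac1n\big)q_n,\qquad g:=\max\{f,1\}.
\]
The set $\Omega:=\{c\in C\mid f(c)>1\}$ is open in $C$. Suppose that a functional which is nonconstant on $C$ attains its maximum at $c$. Then $q_n(c)=1$ for large $n$, so $c\in\Omega$. By the Bishop--Phelps theorem in the closed affine hull, $\Omega$ is dense in $C$.

Since $q_n\le1$ on $C$, the supremum defining $f$ is locally a finite maximum on $\Omega$. Hence $\Omega\subseteq\dom\partial f$. Also $f=g$ near each point of $\Omega$. Thus $\partial f$ and $\partial g$ lie in $\MM(C)$ and agree on $\Omega$. They differ by Fact~\ref{f:rock}, because $f(y)=0$ and $g(y)=1$.
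\end{proof}

\section{Closed graphs without property (Q)}\label{s:gap}

Our first answer to the question of Borwein and Yao also separates the cases $i=0$ and $i=1$ of Theorem~\ref{main}.

\begin{theorem}[A normal cone]\label{tree}
Separable infinite-dimensional Hilbert space contains a closed convex cone $C$ such that every $A\in\MM(C)$ has a norm $\times$ weak closed graph, while $N_C\in\MM(C)$ fails property (Q).
\end{theorem}

\begin{proof}
Let $T$ be the tree of finite $0$--$1$ sequences, with root $o$ and length function $|s|$. We work in the Hilbert space of all $v\in\RR^T$ with
\[
\|v\|^2:=\sum_{s\in T}\frac{v_s^2}{(|s|+1)^2}<\infty .
\]
Its coordinate vectors satisfy $\|e_s\|=1/(|s|+1)$. A \emph{subtree at $s$} is a finite, possibly empty, set $R$ of extensions of $s$ that contains the whole path from $s$ to each of its elements. Put
\[
d_s(v):=\sup\Big\{-\sum_{r\in R}v_r\ \Big|\ R\text{ is a subtree at }s\Big\},\qquad C:=\{v\mid d_o(v)=0\}.
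\]
Then $C$ is a closed convex cone, and it is preserved by increasing coordinates. We have
\begin{equation}\label{rec}
d_s(v)=\big(d_{s0}(v)+d_{s1}(v)-v_s\big)^+ .
\end{equation}
In particular, all $d_s(v)$ are finite when $v\in C$.

\emph{Step 1: positive mass can be passed to the children.} Let $v\in C$ and $0\le t\le v_s$. Put $D:=d_{s0}(v)+d_{s1}(v)$. Split $t=t_0+t_1$ into nonnegative parts proportional to $d_{s0}(v)$ and $d_{s1}(v)$, arbitrarily if $D=0$. Let
\[
v':=v-te_s+t_0e_{s0}+t_1e_{s1}.
\]
By \eqref{rec}, $d_{s0}(v')+d_{s1}(v')=(D-t)^+$. Since $v_s-t\ge0$,
\[
d_s(v')=\big((D-t)^+-(v_s-t)\big)^+=(D-v_s)^+=d_s(v).
\]
Applying \eqref{rec} at the predecessors of $s$ shows that $v'\in C$.

\emph{Step 2: $C$ is $\KK_1$-self-absorbing.} Fix $x\in C$ and $\eps>0$. Choose first $j$, then $n>j$, and then $\delta>0$, so that every $a\in C_\delta(x)$ satisfies
\[
\Big\|\sum_{|s|\ge j}a_se_s\Big\|<\frac\eps2,\qquad\frac1{n+1}\sum_{|s|<j}|a_s|<\frac\eps2 .
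\]
Given such an $a$, replace $a_s$ by $a_s^+$ for $|s|<n$. Then use Step 1, level by level, to carry the mass on the levels $0,\dots,j-1$ to level $n$. The result $a'\in C$ vanishes on those levels, equals $a^+$ on the levels $j,\dots,n-1$, and equals $a$ beyond level $n$. On level $n$ it exceeds $a$ by total mass $\sum_{|s|<j}a_s^+$. Hence $\|a'\|<\eps$, and $a-a'$ lies in a fixed closed ball $K$ of $\operatorname{span}\{e_s\mid|s|\le n\}$. Thus
\[
C_\delta(x)\subseteq\eps C_1(0)+K\subseteq\eps C_1(x)+(K-\eps x).
\]
Theorem~\ref{main} gives the first assertion.

\emph{Step 3: $N_C$ fails property (Q).} The points $a_s:=e_o-e_s$ belong to $C$ and tend to $e_o$ as $|s|\to\infty$. Let $p_s(v)$ be the sum of the coordinates of $v$ along the path from $o$ to $s$. Then $p_s\ge0$ on $C$ and $p_s(a_s)=0$, so $-p_s\in N_C(a_s)$. The average of the $p_s$ over $|s|=n$ is the functional $v\mapsto\sum_{|r|\le n}2^{-|r|}v_r$. Since $\sum_n2^{-n}(n+1)^2<\infty$, these averages converge in norm to $p(v):=\sum_r2^{-|r|}v_r$. Hence $-p\in\widehat{N_C}(e_o)$. But $p(e_o)=1$ and $0\in C$, so $-p\notin N_C(e_o)$.
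\end{proof}

With no restriction on the domain, the gap occurs in every infinite-dimensional space and can be as large as possible.

\begin{theorem}[The largest possible Cesari hull]\label{gap}
Let $Y$ be a closed, separable, infinite-dimensional subspace of $X$. There is $f\in\Gamma_0(X)$ with $\overline{\dom f}=Y$ such that $\gra\partial f$ is norm $\times$ weak$^*$ closed and $\gra\widehat{\partial f}=Y\times X^*$.
\end{theorem}

\begin{proof}
Take a compact operator from $\ell^2$ to $Y$ with dense range, and factor out its kernel. This gives a Hilbert space $V$, with inner product $(\cdot,\cdot)$, embedded compactly and densely in $Y$. The restriction map $X^*\to V^*$ is compact, so it is not onto. Hence there is $k\in V$ with $(k,k)=1$ such that $\ell:=(\cdot,k)$ is discontinuous for the norm $\|\cdot\|$ of $X$. Every level set of $\ell$ is then dense in $Y$.

By separability, choose $\eta_m\in B_{X^*}$, $m\in\ZZ$, with $\limsup_{m\to+\infty}\scal{h}{\eta_m}=\|h\|$ for all $h\in Y$. On $X\times\RR$ define
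\[
\varphi_m(x,t):=|m|^{3/2}\scal{x}{\eta_m}+4m^3t-3m^4,\qquad\varphi:=\max_{m\in\ZZ}\varphi_m .
\]
Then $\varphi\ge0$, and on each bounded set only finitely many indices attain the maximum. Let
\[
f(x):=\tfrac12(x,x)+\varphi(x,\ell(x))\quad\text{for }x\in V,
\]
and let $f:=+\infty$ elsewhere. The sublevel sets of $f$ are weakly compact in $V$, so $f\in\Gamma_0(X)$. Calculus in $V$ shows that $a^*\in\partial f(a)$ if and only if $a\in V$ and some $(\xi,\tau)\in\partial\varphi(a,\ell(a))$ satisfies
\begin{equation}\label{EL}
\scal{h}{a^*}=(h,a)+\scal{h}{\xi}+\tau\ell(h),\quad\forall h\in V.
\end{equation}

\emph{Step 1: the graph is closed.} Let a net $(a_\alpha,a^*_\alpha)$ in $\gra\partial f$ converge to $(x,x^*)$ in the norm $\times$ weak$^*$ topology. We may assume $\|a_\alpha\|\le R$. Put $t_\alpha:=\ell(a_\alpha)$, and choose $(\xi_\alpha,\tau_\alpha)$ as in \eqref{EL}. Testing with $h=k$ gives
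\begin{equation}\label{trace}
t_\alpha+\tau_\alpha+\scal{k}{\xi_\alpha}\longrightarrow\scal{k}{x^*}.
\end{equation}
Fix an integer $m_0\ge1$ with $4|m|^3\ge|m|^{3/2}\|k\|$ whenever $|m|\ge m_0$. For $\|a\|\le R$, $t\geq0$ and $m<m_0$ we have $\varphi_m(a,t)\le c_R+4(m_0-1)^3t$, where $c_R$ depends only on $R$. This is less than $\varphi_{m_0}(a,t)$ for large $t$, uniformly in $a$. For such $t$ all maximizing indices are at least $m_0$, and so $\tau+\scal{k}{\xi}\ge0$ on $\partial\varphi(a,t)$. The reverse inequality holds likewise for large negative $t$. By \eqref{trace}, $(t_\alpha)$ is eventually bounded.

The pairs $(\xi_\alpha,\tau_\alpha)$ therefore eventually lie in a polytope. Along a subnet, $t_\alpha\to t$ and $(\xi_\alpha,\tau_\alpha)\to(\xi,\tau)\in\partial\varphi(x,t)$ in norm. By \eqref{EL},
\[
(h,a_\alpha)\longrightarrow\scal{h}{x^*-\xi}-\tau\ell(h),\quad\forall h\in V.
\]
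The right side equals $(h,v)$ for some $v\in V$. Thus $a_\alpha\to v$ weakly in $V$, which forces $v=x$ and $t=\ell(x)$. So \eqref{EL} holds for $(x,x^*)$.

\emph{Step 2: the Cesari hull.} Fix $x\in Y$, $\delta>0$ and $h\in X\setminus\{0\}$. By Lemma~\ref{primal}, it suffices to show that $\Delta(a):=f(a+h)-f(a)$ is unbounded above on $V\cap B_\delta(x)$. This is clear if $h\notin V$, so let $h\in V$.

For distinct integers $n$ and $m$,
\[
n^4-4m^3n+3m^4=(n-m)^2(n^2+2nm+3m^2)\ge\tfrac12(n^2+m^2).
\]
It follows that $\varphi(a,n)=\varphi_n(a,n)$ for all $a\in B_\delta(x)$, once $|n|$ is large. On the nonempty set $L_n:=\{a\in V\cap\inte B_\delta(x)\mid\ell(a)=n\}$ we then have
\begin{equation}\label{Delta}
\Delta(a)\ge(a,h)+|n|^{3/2}\scal{h}{\eta_n}+4n^3\ell(h).
\end{equation}
If $(\cdot,h)$ is $\|\cdot\|$-discontinuous on $\ker\ell$, it is unbounded above on $L_n$, and we are done. Otherwise $(\cdot,h)=y^*+\lambda\ell$ on $V$ for some $y^*\in X^*$ and $\lambda\in\RR$. Then $(a,h)=O(|n|)$ uniformly on $L_n$. If $\ell(h)\ne0$, let $|n|\to\infty$ with $n\ell(h)>0$. If $\ell(h)=0$, let $n\to+\infty$ through indices with $\scal{h}{\eta_n}>\|h\|/2$. In either case the right side of \eqref{Delta} tends to $+\infty$.
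\end{proof}

\section{Further examples and applications}\label{s:ex}

\begin{example}[Positive cones]\label{lattice}
Let $C$ be the positive cone of a Banach lattice with order continuous norm. If the lattice is atomic, every $A\in\MM(C)$ has property (Q). If it is not atomic, then $N_C^{[2]}\ne N_C$.
\end{example}

\begin{proof}
Suppose that the lattice is atomic, and fix $x\in C$ and $\eps>0$. Choose a finite-rank band projection $P$ with $\|x-Px\|<\eps/3$. Choose an interior point $e$ of the positive cone of $PX$ with $\|e\|<\eps/3$. For $a\in C$ near $x$, the vector
\[
a-(Px-e)=\big(e+P(a-x)\big)+(a-Pa)
\]
is positive and has norm less than $\eps$. So $C$ is $\KK_0$-self-absorbing, and Theorem~\ref{main} applies.

Otherwise let $P$ be the projection onto a nonzero atomless principal band. By \cite[Theorem~1.b.14]{LT}, this band is a function lattice lying continuously between $L^\infty(\mu)$ and $L^1(\mu)$, for a nonatomic probability $\mu$. Given $\eps>0$, order continuity provides $t\in\left]0,1\right[$ such that $\|1_E\|\le\eps$ whenever $\mu(E)=t$. Take independent sets $E_n$ of measure $t$. The functionals $v\mapsto-t^{-1}\int_{E_n}Pv\,d\mu$ belong to $N_C(1-1_{E_n})$. They are bounded and converge pointwise, hence uniformly on compact sets, to $x^*\colon v\mapsto-\int Pv\,d\mu$. Therefore $x^*\in N_C^{[2]}(1)\setminus N_C(1)$.
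\end{proof}

\begin{remark}
Each implication in the chain
\begin{align*}
\ri C\ne\varnothing&\ \Rightarrow\ \KK_0\text{-self-absorbing}\ \Rightarrow\ \KK_1\text{-self-absorbing}\\
&\ \Rightarrow\ \KK_2\text{-self-absorbing}
\end{align*}
is strict in separable Hilbert space. The witnesses are, in order, the positive cone of $\ell^2$, the cone of Theorem~\ref{tree}, and the Hilbert cube. The positive cone of $L^2[0,1]$ has none of the four properties.
\end{remark}

Theorem~\ref{decomp} also detects nonclosed graphs among standard differential operators.

\begin{example}[The $p$-Laplacian]
Let $1<p<\infty$ and $X=L^2(0,1)$. Put $f(u):=\int_0^1|u'|^p$ on $W_0^{1,p}(0,1)$ and $f:=+\infty$ elsewhere. Then $\gra\partial f$ is norm $\times$ weak closed if and only if $p=2$.
\end{example}

\begin{proof}
For $p=2$ the graph is a closed linear subspace. In general, let $w_n\in W_0^{1,p}$ have slopes alternately $1$ and $-1$ on intervals of length $1/(2n)$. A free ultrafilter on $\{w_n\}$ defines a $1$-filter at $0$. The indicators of $\{w_n'=1\}$ converge weak$^*$ to $\frac12$, and all norms on a finite-dimensional space are equivalent. So the corresponding $1$-limit is
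\[
g(u)=\tfrac12\int_0^1\big(|u'+1|^p+|u'-1|^p\big)-1\quad\text{on }W_0^{1,p},
\]
with $g=+\infty$ elsewhere. If the graph is closed, Theorem~\ref{decomp} and Fact~\ref{f:rock} give $g=f+c$. Evaluation at $0$ and at $w_1$ yields $c=0$ and $2^{p-1}-1=1$. Hence $p=2$.
\end{proof}

We do not know whether the decomposition in Theorem~\ref{decomp} extends beyond subdifferentials. For a maximally monotone operator $A$ on Hilbert space, is $\gra\widehat A$ always a union of maximally monotone graphs?

\begin{thebibliography}{99}

\bibitem{BFG} J.M. Borwein, S. Fitzpatrick and R. Girgensohn, ``Subdifferentials whose graphs are not norm $\times$ weak$^*$ closed'', \emph{Canadian Mathematical Bulletin}, vol.~46, pp.~538--545, 2003.

\bibitem{BLM} J.M. Borwein, Y. Lucet and B. Mordukhovich, ``Compactly epi-Lipschitzian convex sets and functions in normed spaces'', \emph{Journal of Convex Analysis}, vol.~7, pp.~375--393, 2000.

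\bibitem{BS} J.M. Borwein and H.M. Strojwas, ``Tangential approximations'', \emph{Nonlinear Analysis}, vol.~9, pp.~1347--1366, 1985.

\bibitem{BY} J.M. Borwein and L. Yao, ``Structure theory for maximally monotone operators with points of continuity'', arXiv:1203.1101, 2012.

\bibitem{BY2} J.M. Borwein and L. Yao, ``Recent progress on monotone operator theory'', arXiv:1210.3401, 2012.

\bibitem{DM} G. Dal Maso, \emph{An Introduction to $\Gamma$-Convergence}, Birkh\"auser, 1993.

\bibitem{GKR} D. Gale, V. Klee and R.T. Rockafellar, ``Convex functions on convex polytopes'', \emph{Proceedings of the AMS}, vol.~19, pp.~867--873, 1968.

\bibitem{Hou} S.-H. Hou, ``On property (Q) and other semicontinuity properties of multifunctions'', \emph{Pacific Journal of Mathematics}, vol.~103, pp.~39--56, 1982.

\bibitem{Ioffe} A.D. Ioffe, ``Approximate subdifferentials and applications II'', \emph{Mathematika}, vol.~33, pp.~111--128, 1986.

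\bibitem{LT} J. Lindenstrauss and L. Tzafriri, \emph{Classical Banach Spaces II}, Springer-Verlag, 1979.

\bibitem{Phelps} R.R. Phelps, \emph{Convex Functions, Monotone Operators and Differentiability}, 2nd Edition, Springer-Verlag, 1993.

\bibitem{Rock69} R.T. Rockafellar, ``Local boundedness of nonlinear, monotone operators'', \emph{Michigan Mathematical Journal}, vol.~16, pp.~397--407, 1969.

\bibitem{Rock70} R.T. Rockafellar, ``On the maximal monotonicity of subdifferential mappings'', \emph{Pacific Journal of Mathematics}, vol.~33, pp.~209--216, 1970.

\bibitem{Rock79} R.T. Rockafellar, ``Directionally Lipschitzian functions and subdifferential calculus'', \emph{Proceedings of the London Mathematical Society}, vol.~39, pp.~331--355, 1979.

\bibitem{Voisei} M.D. Voisei, ``Maximal monotone operators with non-empty domain interior; characterizations and continuity properties'', arXiv:1102.5055, 2011.

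\bibitem{Zag} D. Zagrodny, ``Approximate mean value theorem for upper subderivatives'', \emph{Nonlinear Analysis}, vol.~12, pp.~1413--1428, 1988.

\bibitem{Zal} C. Z\u{a}linescu, \emph{Convex Analysis in General Vector Spaces}, World Scientific, 2002.

\end{thebibliography}
\end{document}
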